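\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Multilevel Monte Carlo for log-concave invariant measures\\
without strong concavity or smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

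\begin{document}
\maketitle

\begin{abstract}
Giles, Majka, Szpruch, Vollmer and Zygalakis bounded the multilevel Monte Carlo
(MLMC) variance for the Langevin equation uniformly in time, and deduced
complexity $\mathcal O(\varepsilon^{-2})$ for smooth, strongly concave potentials.
We remove both hypotheses and keep their coupling. For every concave potential of
polynomial growth, differentiable or not, the implicit Euler scheme with step $h$
has mean square error $\mathcal O(h^{3/2})$ uniformly in time, and MLMC has
complexity $\mathcal O(\varepsilon^{-2})$. If the gradient is $L$-Lipschitz, the
explicit Euler scheme started from the target has mean square error at most
$CL^2h^2d\log(ed)/\lambda$ at all times, where $d$ is the dimension, $\lambda$ is
the spectral gap and $C$ is universal. Both powers of $h$ are optimal. We also
obtain universal constants for sums of a smooth and a Lipschitz potential, and we
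allow stochastic gradients. The results follow from a general theorem: for a
non-expansive scheme, the strong error over all times is bounded by a constant
multiple of the error over a single interval of length about $\log(ed)/\lambda$.
\end{abstract}

\section{Introduction}

Let $\pi(dx)\propto e^{U(x)}dx$ be a probability measure on $\R^d$. Given a
Lipschitz function $g$, we wish to compute $\pi(g)=\int g\,d\pi$ with root mean
square error $\varepsilon$. Since $\pi$ is invariant for the Langevin equation
\begin{equation}\label{eq:sde}
dX_t=\nabla U(X_t)\,dt+\sqrt2\,dW_t,
\end{equation}
one may simulate a discretisation of \eqref{eq:sde} for a long time. The multilevel
Monte Carlo (MLMC) method \cite{Giles} corrects the resulting bias by means of
coupled paths with steps $h$ and $h/2$. It reaches the complexity
$\mathcal O(\varepsilon^{-2})$ of exact sampling if the mean square distance between
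these paths is $\mathcal O(h^\beta)$ with $\beta>1$, uniformly in time.

Giles, Majka, Szpruch, Vollmer and Zygalakis \cite[Theorem 3.4]{GMSVZ} proved such
a uniform estimate for schemes that contract in every step. They verified it for
strongly concave $U$, with $\beta=1$ when $\nabla U$ is Lipschitz and $\beta=2$ when
the third derivatives are also bounded. For Stochastic Gradient Langevin Dynamics
(SGLD) they obtained complexity $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$.
The strongly concave theory has since been developed for time averages \cite{EP},
antithetic subsampling \cite{MASGA} and kinetic dynamics \cite{UBUBU}. The sharpest
estimate for the Euler scheme that we know is due to Pedrotti and Whalley \cite{PW}.
They bound the long-time mean square error by $36L^2dh^2/m$ when $U$ is
$m$-strongly concave and $\nabla U$ is $L$-Lipschitz.

Less is known without strong concavity. The methods of \cite{FG,HR,MMS} change the
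coupling or introduce weights. They allow non-concave $U$, but they need a regular
drift that points inwards at a linear rate, which excludes exponential tails. The
work closest to ours is that of Eg\'ea \cite{Egea}. For concave $U$ with Lipschitz
gradient he obtains complexity $\varepsilon^{-5}$, up to logarithms, by
penalisation. He reaches $\varepsilon^{-2-\rho}$, $\rho>0$, under a pointwise
positive lower bound on $-\nabla^2U$ and a condition on third derivatives. He
singles out the long-time control of the $L^2$ distance as the difficulty in the
general concave case.

Many log-concave posteriors, for instance those of the Bayesian Lasso and of
quantile regression, also have a discontinuous gradient. On bounded time intervals,
strong order $1/4$ is proved in \cite{EKKL} for the implicit Euler scheme with
monotone drift. Orders arbitrarily close to $3/4$ are proved in \cite{NS,DGL} for
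the Euler scheme with suitable bounded discontinuous drifts. For strongly concave
nonsmooth $U$ there are Wasserstein bounds of nearly first order \cite{XZ}, but a
bound on the distance between laws does not control the variance of the coupling
that MLMC simulates.

This paper treats both difficulties together. Its contributions are as follows.
\begin{enumerate}
\item A uniform in time convergence theorem for every concave
$U:\R^d\to\R$ with $e^U$ integrable, and for schemes that are only non-expansive
(Theorem \ref{thm:main}). Its constants are universal, and the time scale $1/m$ is
replaced by $\min\{1/m,\log(ed)/\lambda\}$, where $\lambda$ is the spectral gap.
\item The exponent $\beta=3/2$ for all concave $U$ of polynomial growth, with no
differentiability assumption, and $\beta=2$ for a Lipschitz gradient (Theorem
\ref{thm:ex} and Corollary \ref{cor:point}). Both exponents are optimal. For $m>0$
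we recover the bound of \cite{PW} up to a universal factor, for
$h\le c/(L\sqrt d)$.
\item Complexity $\mathcal O(\varepsilon^{-2})$ for the algorithm of \cite{GMSVZ} in
all these cases (Corollary \ref{cor:cost}). For an isotropic target with Lipschitz
gradient the cost is $Ld\,\varepsilon^{-2}$ up to powers of $\log d$, where
\cite{Egea} has $L^2d^4\varepsilon^{-5}$. The SGLD bound
$\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ extends to the same potentials.
\end{enumerate}
Unlike the abstract theorem of \cite{GMSVZ}, ours uses that the injected noise is
Gaussian. Our complexity comparisons concern multilevel Langevin methods, and not
samplers with an accept/reject step.

A concave potential may be flat on large regions, so no contraction is available in
a single step. We show instead that over a long block of steps the scheme has a good
chance of moving towards a stationary solution of \eqref{eq:sde}. The error is then
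dominated by the waiting time in a stable queue. Only errors accumulated from a
stationary start enter this argument, and time reversal lets us estimate those
without any regularity of $\nabla U$.

Section \ref{sec:prel} recalls the algorithm and collects properties of
\eqref{eq:sde}. Section \ref{sec:gen} proves the general theorem, and Section
\ref{sec:ex} applies it to explicit, implicit and stochastic gradient schemes.
Section \ref{sec:cost} draws the consequences for MLMC.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the
norm in $L^p(\PP)$ or, for functions on $\R^d$, in $L^p(\pi)$. Unless stated
otherwise, $C,c>0$ are universal constants and $C_p$ depends only on $p$. We use the
Burkholder--Davis--Gundy (BDG) inequalities for vector-valued martingales, whose
constants do not depend on the dimension \cite{MR}.

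\subsection{MLMC with coupling in time}\label{sec:alg}

We use the estimator of \cite{GMSVZ}. Fix $x_0\in\R^d$, steps
$h_\ell=2^{-\ell}h_0$ and increasing times $T_\ell\in h_0\N$. On level $\ell$, the
fine path starts from $x_0$ at time $0$ and has step $h_\ell$. The coarse path starts
from $x_0$ at time $T_\ell-T_{\ell-1}$ and has step $h_{\ell-1}$. Both use the same
Brownian motion. With $x^{f,\ell}$ and $x^{c,\ell}$ their values at time $T_\ell$,
put
\[
\Delta_0=g(x^{f,0}),\qquad \Delta_\ell=g(x^{f,\ell})-g(x^{c,\ell})\quad(\ell\ge1).
\]
The estimator is the sum over $\ell\le\ell_*$ of independent averages of $N_\ell$
independent copies of $\Delta_\ell$. Its mean is $\E g(x^{f,\ell_*})$, and its cost
is the total number of time steps.

\subsection{Properties of the Langevin equation with a concave potential}

Our standing assumption is the following.
\begin{itemize}
\item[\textbf{HU}] The function $U:\R^d\to\R$ is concave and $e^U$ is integrable.
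\end{itemize}
Where $U$ is not differentiable, $\nabla U$ denotes the supergradient of least norm.
Let $m\ge0$ be such that $U+m|\cdot|^2/2$ is concave; the case of interest is $m=0$.
Let $\lambda$ be the largest constant in the Poincar\'e inequality
$\lambda\Var_\pi f\le\pi(|\nabla f|^2)$. Then $\lambda>0$ by \cite{Bobkov}, and
$\lambda\ge m$ \cite{BGL}. Set
\begin{equation}\label{eq:tstar}
t_*=\min\Big\{\frac1m,\ \frac{\log(ed)}{\lambda}\Big\}\ \ge\ \frac1\lambda .
\end{equation}

The drift is locally bounded and monotone, so \eqref{eq:sde} has a unique global
strong solution. We denote its flow by $\psi_{s,t}$ and its semigroup by $P_t$. By
monotonicity we can take $\psi_{s,t}$ to be $e^{-m(t-s)}$-Lipschitz. From now on
$X_t=\psi_{0,t}(X_0)$, where $X_0\sim\pi$ is independent of $W$.

If concave functions $U_\delta$ converge to $U$ locally uniformly, then their flows
converge almost surely. Indeed, for solutions $Y,Y^\delta$ with the same start and
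noise, concavity gives
\begin{equation}\label{eq:stab}
\tfrac12\tfrac{d}{dt}|Y_t-Y^\delta_t|^2\le(U-U_\delta)(Y_t)-(U-U_\delta)(Y^\delta_t),
\end{equation}
and the right side is uniformly small on bounded time intervals while
$|Y_t-Y_t^\delta|\le1$. One such approximation is the log-density of
$\pi_\delta=\pi*\mathcal N(0,\delta I)$. It is smooth, it satisfies
$0\preceq-\nabla^2U_\delta\preceq\delta^{-1}I$, and its spectral gap obeys
$1/\lambda_\delta\le1/\lambda+\delta$.

The following facts are standard for smooth concave $U$ \cite{BGL}, and extend to
\textbf{HU} by this approximation. The semigroup is symmetric on $L^2(\pi)$, with
$\|P_t-\pi\|_{2\to2}\le e^{-\lambda t}$. It satisfies Wang's Harnack inequality
\cite{Wang}: for Borel $f\ge0$,
\begin{equation}\label{eq:harnack}
P_tf(y)\le e^{|x-y|^2/(4t)}\,\big(P_tf^2(x)\big)^{1/2}.
\end{equation}
In particular $P_t(x,\cdot)$ is absolutely continuous for $t>0$.

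We need two auxiliary estimates for the exact flow. The first rests on Bochner's
identity, used in the manner of Helffer and Sj\"ostrand \cite{HS}.

\begin{lemma}\label{lem:jac}
Under \textbf{HU}, $\int\E|\nabla\psi_{0,t}(x)|^2\,\pi(dx)\le d\,e^{-\lambda t/2}$.
\end{lemma}

\begin{proof}
Suppose first that $U$ is smooth and $H=-\nabla^2U$ is bounded. For a smooth,
compactly supported vector field $u$, integration by parts gives
\[
\int(\dv u+\la\nabla U,u\ra)^2d\pi=\int\big(\tr[(\nabla u)^2]+\la Hu,u\ra\big)d\pi
\le Q(u):=\int\big(|\nabla u|^2+\la Hu,u\ra\big)d\pi .
\]
If $\nu$ is a unit vector and $\bar x$ is the mean of $\pi$, then
\[
\la\pi(u),\nu\ra=-\int(\dv u+\la\nabla U,u\ra)\la x-\bar x,\nu\ra\,d\pi
\le\big(Q(u)/\lambda\big)^{1/2}.
\]
Also $\lambda\|u-\pi(u)\|_2^2\le Q(u)$, because $H\succeq0$. Hence
$Q(u)\ge\frac\lambda2\|u\|_2^2$, and by density this holds on $H^1(\pi)$.

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=-H(\psi_{0,t}(x))J_{s,t}$ with $J_{s,s}=I$,
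so that $\nabla\psi_{0,t}(x)=J_{0,t}$. Put $M_t(x)=\E[J_{0,t}^\top J_{0,t}]$ and
$\mathcal HM=HM+MH$. Differentiating $J_{s,t}^\top J_{s,t}$ in $s$ and using the
Markov property, we get
\[
M_t=I-\int_0^tP_s(\mathcal HM_{t-s})\,ds .
\]
This is Duhamel's formula for a bounded perturbation of the generator $\mathcal L$
of $P_t$, so $M_t=e^{t(\mathcal L-\mathcal H)}I$ in $L^2(\pi;\R^{d\times d})$. The
operator $\mathcal H-\mathcal L$ is self-adjoint, and its quadratic form at $M$ is at
least the sum of $Q$ over the columns of $M$. Its spectrum therefore lies in
$[\lambda/2,\infty)$, and
$\pi(\tr M_t)=\la I,e^{t(\mathcal L-\mathcal H)}I\ra\le de^{-\lambda t/2}$.

For general $U$, apply this to $\pi_\delta$. The flows are $1$-Lipschitz and converge
locally uniformly, so their gradients converge weakly. The densities also converge
locally uniformly. Lower semicontinuity and Fatou's lemma give the claim.
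\end{proof}

\begin{lemma}\label{lem:two}
Let $T\ge16t_*$. There is a Borel function $\phi:\R^d\to[0,1]$ with
$\pi(\phi)\le e^{-8}$ such that, whenever $|x-y|\le\sqrt T$,
\[
\E|\psi_{0,2T}(y)-\psi_{0,2T}(x)|^2\le e^{1/4}\,(P_T\phi(x))^{1/2}\,|x-y|^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=\E|\nabla\psi_{0,T}(z)|_{\rm op}^2$, which is defined for almost every
$z$. By Lemma \ref{lem:jac},
$\pi(\phi)\le\min\{e^{-2mT},de^{-\lambda T/2}\}\le e^{-8}$. Put $z_r=x+r(y-x)$ for
$r\in[0,1]$. The curve $r\mapsto\psi_{0,T}(z_r)$ has speed at most $|x-y|$. Each of
its points has an absolutely continuous law and is independent of $\psi_{T,2T}$. By
the theorems of Rademacher and Fubini, $\psi_{T,2T}$ is almost surely differentiable
at $\psi_{0,T}(z_r)$ for almost every $r$. The chain rule bounds the left side by
$|x-y|^2\int_0^1P_T\phi(z_r)\,dr$. Now use \eqref{eq:harnack} and $\phi^2\le\phi$.
\end{proof}

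\section{Uniform estimates in time for non-expansive schemes}\label{sec:gen}

\subsection{Description of the schemes}

Fix $h>0$ and put $\xi_k=(W_{(k+1)h}-W_{kh})/\sqrt h$. Let $(\tau_k)$ be i.i.d.\
random inputs, such as mini-batches, independent of $(X_0,W)$. Let $\cF_{kh}$ be
generated by $X_0$, $(W_s)_{s\le kh}$ and $(\tau_j)_{j<k}$.

\begin{definition}
A \emph{non-expansive scheme} is a recursion
\[
x_{k+1}=A\big(B(x_k,\tau_k)+\sqrt{2h}\,\xi_k\big),
\]
where $B$ is measurable and the maps $A$ and $B(\cdot,\tau)$ from $\R^d$ to $\R^d$
are $1$-Lipschitz for every $\tau$. For grid times $s\le t$, we write $\Phi_{s,t}$
for the random $1$-Lipschitz map $x_{s/h}\mapsto x_{t/h}$.
\end{definition}

These schemes satisfy the analogue of \eqref{eq:harnack}. The proof is the coupling
by change of measure of \cite{ATW}; see \cite{AC} for related results in discrete
time.

\begin{lemma}\label{lem:harnack}
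For a non-expansive scheme, $t=nh>0$ and Borel $f\ge0$,
\[
\E f(\Phi_{0,t}(y))\le e^{|x-y|^2/(4t)}\big(\E f^2(\Phi_{0,t}(x))\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $y_k=\Phi_{0,kh}(y)$, $z_0=x$ and, for $k<n$,
\[
z_{k+1}=A\big(B(z_k,\tau_k)+\sqrt{2h}\,(\xi_k+w_k)\big),\qquad
w_k=\frac{B(y_k,\tau_k)-B(z_k,\tau_k)}{(n-k)\sqrt{2h}} .
\]
By induction $|y_k-z_k|\le(1-k/n)|x-y|$. Thus $z_n=y_n$ and
$\sum|w_k|^2\le|x-y|^2/(2t)$. Put
$\rho=\exp(-\sum\la w_k,\xi_k\ra-\frac12\sum|w_k|^2)$. Under $\rho\,d\PP$ the
variables $\xi_k+w_k$ are independent standard Gaussians, independent of $(\tau_k)$.
So $\E[\rho f^2(z_n)]=\E f^2(\Phi_{0,t}(x))$. Moreover
$\E\rho^{-1}\le e^{|x-y|^2/(2t)}$, and the Cauchy--Schwarz inequality concludes the
proof.
\end{proof}

\subsection{Convergence analysis}

The next theorem is our replacement for \cite[Theorem 3.4]{GMSVZ}. All times in it
are multiples of $h$.

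\begin{theorem}\label{thm:main}
Assume \textbf{HU} and consider a non-expansive scheme. Let $p\ge2$ and
$T\in[16t_*,17t_*]$. Suppose that, for some $0<\eta\le\sqrt T/80$,
\begin{equation}\label{eq:eta}
\max_{t\le3T}\|\Phi_{0,t}(X_0)-X_t\|_{2p+4}\le\eta .
\end{equation}
Then
\begin{equation}\label{eq:main1}
\sup_{t\ge0}\|\Phi_{0,t}(X_0)-X_t\|_p\le C_p\,\eta .
\end{equation}
Moreover, for every $x_0\in\R^d$ and $t\ge0$, with $D=\|x_0-X_0\|_2$,
\begin{equation}\label{eq:main2}
\E|\Phi_{0,t}(x_0)-X_t|^2\le C\eta^2+Ct_*\exp\Big(\frac{D}{\sqrt{t_*}}-\frac{ct}{t_*}\Big).
\end{equation}
\end{theorem}

We first transfer Lemma \ref{lem:two} to the scheme. Hypothesis \eqref{eq:eta}
concerns only a stationary start, whereas the point $y$ below is arbitrary.

\begin{lemma}\label{lem:block}
Under the hypotheses of Theorem \ref{thm:main} there is a Borel function
$q:\R^d\to[0,1]$ with $\pi(q)\le1/2$ such that, whenever $|x-y|\le\sqrt T$,
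\[
\PP\Big(|\Phi_{0,3T}(y)-\psi_{0,3T}(x)|>\tfrac12|x-y|+8\eta\Big)\le q(x).
\]
\end{lemma}

\begin{proof}
Put $\hat x=\Phi_{0,T}(x)$, $\hat y=\Phi_{0,T}(y)$, $z=\psi_{0,T}(x)$ and
$z'=z+\hat y-\hat x$. Then $|z'-z|\le|x-y|$ and $|\hat y-z'|=|\hat x-z|$. As
$\psi_{T,3T}$ is $1$-Lipschitz,
\[
|\Phi_{0,3T}(y)-\psi_{0,3T}(x)|\le|\Phi_{T,3T}(\hat y)-\psi_{T,3T}(\hat y)|
+|\hat x-z|+|\psi_{T,3T}(z')-\psi_{T,3T}(z)| .
\]

Let $f(u)=\PP(|\Phi_{0,2T}(u)-\psi_{0,2T}(u)|>4\eta)$. By Lemma \ref{lem:harnack},
the first term exceeds $4\eta$ with probability
$\E f(\hat y)\le q_1(x):=e^{1/4}(\E f(\hat x))^{1/2}$. We have
\[
|\Phi_{T,3T}(\hat x)-\psi_{T,3T}(\hat x)|\le|\Phi_{0,3T}(x)-\psi_{0,3T}(x)|+|\hat x-z| .
\]
For $x=X_0$ the right side has $L^8$ norm at most $2\eta$. Hence
$\int\E f(\hat x)\,\pi(dx)\le2^{-8}$ and $\pi(q_1)\le e^{1/4}/16$.

The second term exceeds $4\eta$ with a probability $q_2(x)$ satisfying
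$\pi(q_2)\le4^{-8}$.

Finally, condition on $\cF_T$ and apply Lemma \ref{lem:two} and Markov's inequality.
The third term exceeds $\frac12|x-y|$ with probability at most
$q_3(x):=4e^{1/4}(P_{2T}\phi(x))^{1/2}$, and $\pi(q_3)\le4e^{1/4}e^{-4}$.

Each of the three integrals is below $0.1$, so we may take $q=1\wedge(q_1+q_2+q_3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x_0$ be either deterministic or equal to $X_0$. Put
\[
Z_j=X_{3jT},\qquad \cG_j=\cF_{3jT},\qquad \Phi_j=\Phi_{3jT,3(j+1)T},\qquad
R_j=|\Phi_{0,3jT}(x_0)-Z_j| .
\]
For $3nT\le t<3(n+1)T$ the error at time $t$ is at most
$R_n+|\Phi_{3nT,t}(Z_n)-X_t|$. The last term is controlled by \eqref{eq:eta}, so it
suffices to estimate $R_n$.

\emph{Step 1: a scalar recursion.} Let $y_j$ be the point of the segment from $Z_j$
to $\Phi_{0,3jT}(x_0)$ at distance $R_j\wedge\sqrt T$ from $Z_j$. Let $I_j$ be the
indicator of the event
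\[
|\Phi_j(y_j)-Z_{j+1}|\le\tfrac12(R_j\wedge\sqrt T)+8\eta .
\]
Lemma \ref{lem:block} gives $\E[I_j|\cG_j]\ge1-q(Z_j)$. Set
$\zeta_j=|\Phi_j(Z_j)-Z_{j+1}|+8\eta$, so that $\|\zeta_j\|_{2p+4}\le9\eta$. We
compare the scheme with its restart from $y_j$ if $I_j=1$, and from $Z_j$ if $I_j=0$.
Since $\Phi_j$ is $1$-Lipschitz, this yields
\[
R_{j+1}\le R_j-\tfrac12I_j(R_j\wedge\sqrt T)+\zeta_j .
\]
Define $R'_0=R_0$, $R''_0=0$ and
\[
R'_{j+1}=R'_j-\tfrac14I_j(R'_j\wedge\sqrt T),\qquad
R''_{j+1}=R''_j-\tfrac14I_j(R''_j\wedge\sqrt T)+\zeta_j .
\]
The map $r\mapsto r-\frac12(r\wedge\sqrt T)$ is increasing, and
$2((r'+r'')\wedge\sqrt T)\ge r'\wedge\sqrt T+r''\wedge\sqrt T$ for $r',r''\ge0$. By
induction, $R_j\le R'_j+R''_j$.

\emph{Step 2: the accumulated error.} Put $\omega_j=\zeta_j-20\eta I_j$. The
recursion for $R''$ is increasing in $R_j''$, and $80\eta\le\sqrt T$. Therefore
$R''_{j+1}\le(R''_j\vee80\eta)+\omega_j$. Iterating, as for Lindley's queueing
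recursion \cite{Lindley}, we get
\begin{equation}\label{eq:lindley}
R''_n\le80\eta+\max_{0\le k\le n}\sum_{j=n-k}^{n-1}\omega_j .
\end{equation}
We have $\E[\omega_j|\cG_j]\le\varphi(Z_j)$, where
$\varphi(z)=\E[\zeta_0|X_0=z]-20\eta(1-q(z))$. With $r=2p+4$, this function satisfies
$\pi(\varphi)\le-\eta$ and $\|\varphi\|_r\le29\eta$. Interpolation between $L^2$ and
$L^\infty$ gives $\|P_t-\pi\|_{r\to r}\le2e^{-2\lambda t/r}$. As $\lambda T\ge16$,
the function $\Psi=\sum_{i\ge0}P_{3iT}(\varphi-\pi(\varphi))$ has
$\|\Psi\|_r\le C_p\eta$. Furthermore
\[
\omega_j\le-\eta+\big(\omega_j-\E[\omega_j|\cG_j]\big)
+\big(\Psi(Z_{j+1})-P_{3T}\Psi(Z_j)\big)+\big(\Psi(Z_j)-\Psi(Z_{j+1})\big).
\]
The first two brackets are martingale differences and the third telescopes. By BDG,
the sum in \eqref{eq:lindley} is at most $S_k-k\eta$ for a random variable with
$\|S_k\|_r\le C_p\eta\sqrt k$. Consequently
\[
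\E\max_{1\le k\le n}(S_k-k\eta)_+^p\le\sum_{k=1}^n\frac{\E|S_k|^{2p+4}}{(k\eta)^{p+4}}
\le C_p\eta^p\sum_{k\ge1}k^{-2}.
\]
Thus $\|R_n''\|_p\le C_p\eta$ for all $n$. If $x_0=X_0$ then $R'\equiv0$, and
\eqref{eq:main1} follows.

\emph{Step 3: the initial condition.} Let $x_0$ be deterministic and take $p=2$. Put
$K_n=\sum_{j<n}I_j$ and $w=(1+q)/2$. Then $\E[2^{-I_j}|\cG_j]\le w(Z_j)$, so
$\prod_{j<n}(2^{-I_j}/w(Z_j))$ has mean at most one. The operator
$\sqrt w\,P_{3T}\sqrt w$ on $L^2(\pi)$ has norm at most
$\pi(w)+e^{-3\lambda T}\le4/5$. By the Cauchy--Schwarz inequality, for $n\ge1$,
\[
\big(\E\,2^{-K_n/2}\big)^2\le\E\prod_{j<n}w(Z_j)
=\big\la\sqrt w,(\sqrt w\,P_{3T}\sqrt w)^{n-1}\sqrt w\big\ra\le(4/5)^n .
\]
Hence $\PP(K_n\le n/8)\le2^{n/16}(4/5)^{n/2}\le e^{-n/16}$.

An index with $I_j=1$ lowers $R'$ by $\sqrt T/4$ if $R_j'>\sqrt T$, which can happen
at most $4R_0/\sqrt T$ times. Otherwise it multiplies $R'$ by $3/4$. So $R_n'\le R_0$
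always, and
\[
R'_n\le(3/4)^{n/16}R_0\quad\text{on the event }\{K_n>n/8,\ R_0\le n\sqrt T/64\}.
\]
Now $R_0=|x_0-X_0|$ is a $1$-Lipschitz function of $X_0$. The Poincar\'e inequality
therefore gives $\PP(R_0>D+u)\le Ce^{-c\sqrt\lambda\,u}$ \cite[Section 4.4]{BGL}, and
in particular $\|R_0\|_4^2\le C(D^2+T)$. For $n\ge128D/\sqrt T$ the event above fails
with probability at most $Ce^{-cn}$, whence $\E(R_n')^2\le C(D^2+T)e^{-cn}$. For
smaller $n$ we use $\E(R_n')^2\le D^2$. Taking $c\le1/128$, we obtain for all $n$
\[
\E(R'_n)^2\le C(D^2+T)e^{D/\sqrt T-cn}\le CTe^{2D/\sqrt T-cn}.
\]
Together with Step 2 this proves \eqref{eq:main2}.
\end{proof}

\section{Explicit, implicit and stochastic gradient methods}\label{sec:ex}

Let $U=U_0+U_1$, where both terms are concave and $\nabla U_0$ is $L$-Lipschitz. For
each $\tau$, let $b(\cdot,\tau)$ be the $L$-Lipschitz gradient of a concave function,
with $\E b(x,\tau_0)=\nabla U_0(x)$. We study the proximal gradient scheme (see, for
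example, \cite{DMM})
\begin{equation}\label{eq:scheme}
x_{k+1}=A\big(x_k+hb(x_k,\tau_k)+\sqrt{2h}\,\xi_k\big),\qquad
A(z)=\operatorname*{arg\,max}_y\Big\{U_1(y)-\frac{|y-z|^2}{2h}\Big\}.
\end{equation}
It is non-expansive for $hL\le2$. It contains the three methods of \cite{GMSVZ}: the
choice $U_1=0$ gives the Euler scheme, and SGLD for log-concave prior and
likelihoods, while $U_0=0$, $b=0$ gives the implicit Euler scheme. Put
\[
\sigma_p=\|b(X_0,\tau_0)-\nabla U_0(X_0)\|_p,\qquad \sigma=\sigma_8,
\]
so that $\sigma=0$ for exact gradients. We distinguish four cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clcc}
 & assumption on $U_1$ & $\theta(h)$ & $\beta$\\ \hline
(a) & $U_1=0$ & $L^2dh^2$ & $2$\\
(b) & $U_1$ is $G$-Lipschitz & $((Ld+G^2)h)^{3/2}$ & $3/2$\\
(c) & $|U_1(x)|\le K(1+|x|)^K$ & $h^{3/2}$ & $3/2$\\
(d) & $|\nabla U_1(x)-\nabla U_1(y)|\le K(1+|x|+|y|)^K|x-y|$ & $h^2$ & $2$
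\end{tabular}
\end{center}
\emph{In cases (a) and (b) our convention on constants remains in force. In cases (c)
and (d), constants may from now on depend on $U_0$, $U_1$ and $L$.}

\begin{theorem}\label{thm:ex}
Assume \textbf{HU} and one of (a)--(d). There is a constant $c_0>0$ such that, if
$\theta(h)+\sigma^2h\le c_0$, the scheme \eqref{eq:scheme} started at $x_0\in\R^d$
satisfies, for all $k\ge0$,
\[
\E|x_k-X_{kh}|^2\le Ct_*\Big[\theta(h)+\sigma^2h
+\exp\Big(\frac D{\sqrt{t_*}}-\frac{ckh}{t_*}\Big)\Big],\qquad D=\|x_0-X_0\|_2 .
\]
If the scheme is started at $X_0$, the exponential term is absent.
\end{theorem}

Set $\Gamma=(Ld+G^2)^{1/2}$ in cases (a) and (b), with $G=0$ in (a). Set $\Gamma=1$
in cases (c) and (d). Then
\begin{equation}\label{eq:grad}
\|\nabla U_0\|_r+\|\nabla U_1\|_r\le C_r\Gamma\qquad(2\le r<\infty).
\end{equation}
In (c) and (d) this holds because $\pi$ has all moments, and a concave function of
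polynomial growth has a gradient of polynomial growth. In (a) and (b), write
$f=\nabla U_0=\nabla U-\nabla U_1$ and integrate by parts:
\[
\pi(|f|^r)\le-\pi\big(\dv(|f|^{r-2}f)\big)+G\pi(|f|^{r-1})
\le L(d+r-2)\pi(|f|^{r-2})+G\pi(|f|^{r-1}).
\]
Hence $\|f\|_r^2\le L(d+r-2)+G\|f\|_r$, which gives \eqref{eq:grad}.

By Theorem \ref{thm:main}, all we need is a finite time estimate from a stationary
start.

\begin{proposition}\label{prop:finite}
Let $p\ge8$ and $hL\le1/2$. In cases (b)--(d) let also $h\Gamma^2\le1$. Then for
$t=nh$,
\[
\|\Phi_{0,t}(X_0)-X_t\|_p^2\le C_p\,\sigma_p^2ht+C_p\,\theta(h)\cdot
\begin{cases}t&\text{in cases (a), (d)},\\
t+\sqrt t/\Gamma&\text{in cases (b), (c)}.\end{cases}
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
We have $d=-\int\la x-\bar x,\nabla U\ra\,d\pi\le(d/\lambda)^{1/2}\|\nabla U\|_2$.
Hence $t_*\ge c/\Gamma^2$ in all cases, and $t_*\ge1/L$ in case (a). For small $c_0$,
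the conditions of Proposition \ref{prop:finite} therefore hold and $h\le t_*$. Choose
$T\in h\N\cap[16t_*,17t_*]$. The proposition with exponent $8$ gives \eqref{eq:eta}
for $p=2$, with $\eta^2=Ct_*(\theta(h)+\sigma^2h)$. For small $c_0$ we have
$\eta\le\sqrt T/80$, and Theorem \ref{thm:main} applies.
\end{proof}

The rest of this section proves Proposition \ref{prop:finite}. We may assume that
$\sigma_p<\infty$, and that $U_0$ and $U_1$ are smooth. To see the latter, convolve
$U_0$, $U_1$ and $b$ with an even mollifier supported in a ball of radius
$\delta\le1$. This preserves concavity, $L$ and $G$, and the growth bounds hold
uniformly in $\delta$. It changes $b$ by at most $L\delta$. By Jensen's inequality the
new potential is at most $U$, so the moments of $\pi$, and $\sigma_p$, converge as
$\delta\to0$. The constants below depend only on these quantities. For each starting
point the scheme converges, and so does the flow by \eqref{eq:stab}. Fatou's lemma
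then gives the general case.

\subsection{Quadrature along the stationary solution}

Write $Y_k=X_{kh}$ and $t=nh$ with $n\ge1$. For scalar or vector-valued $f$, put
\[
\Sigma_n(f)=\int_0^tf(X_s)\,ds-h\sum_{k=0}^{n-1}f(Y_k).
\]
Such errors were estimated in $L^2$ in \cite{AlCh}. We need higher moments, for
which we use the forward--backward martingale decomposition of Lyons and Zheng
\cite{LZ}.

\begin{lemma}\label{lem:quad}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] If $f\in C^2$, then
$\|\Sigma_n(f)\|_p^2\le C_ph^2\big\|\int_0^t|\nabla f(X_s)|^2ds\big\|_{p/2}$.
\item[(ii)] If $f\in L^p(\pi)$, then
$\|\Sigma_n(f)\|_p^2\le C_ph^2\big\|\sum_{k=1}^n|f(Y_k)|^2\big\|_{p/2}
\le C_pht\|f\|_p^2$.
\item[(iii)] If $0\le\varphi\le\dv F$ for a smooth vector field $F$, and
$\bar t=t+\sqrt t/\Gamma$, then
\[
\Big\|\int_0^t\varphi(X_s)ds\Big\|_p\le C_p\bar t\,\Gamma\|F\|_{2p},\qquad
\Big\|h\sum_{k=1}^n\varphi(Y_k)\Big\|_p
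\le C_p\big(\bar t\,\Gamma\|F\|_{2p}+\sqrt{ht}\,\|\varphi\|_p\big).
\]
\item[(iv)] If $f\in L^p(\pi)$, then $\|\E[\Sigma_n(f)|X_0]\|_p\le C_ph\|f\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reversibility, $\hat X_s=X_{t-s}$ solves \eqref{eq:sde} on $[0,t]$, with a Brownian
motion $\hat W$ in its own filtration.

(i) Subtract It\^o's formulas for $f(X)$ and $f(\hat X)$. The drift terms cancel, and
\[
\sqrt2\,\big(f(X_s)-f(X_r)\big)=\int_r^s\nabla f(X)\,dW
-\int_{t-s}^{t-r}\nabla f(\hat X)\,d\hat W .
\]
Take $r=kh$, integrate over $s\in[kh,(k+1)h]$ and sum over $k$. This expresses
$\sqrt2\,\Sigma_n(f)$ as a difference of two stochastic integrals of $\nabla f$ with
deterministic weights in $[0,h]$. Apply BDG to each.

(ii) By density we may take $f\in C_c^\infty$. Let
$\Lambda=\|\sum_{k=1}^n|f(Y_k)|^2\|_{p/2}$, so that $\|f\|_p^2\le\Lambda$. The dual
form of Doob's inequality \cite{Burk} bounds the $L^{p/2}$ norm of a sum of successive
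conditional expectations of nonnegative terms by $p/2$ times that of the original sum.
Thus
\begin{equation}\label{eq:dual}
\Big\|\sum_{k<n}P_h|f|^2(Y_k)\Big\|_{p/2}\le\frac p2\,\Lambda .
\end{equation}
The sum $\sum_{k<n}(f-P_hf)(Y_k)$ equals $f(Y_0)-f(Y_n)$ plus a martingale with
increments $f(Y_{k+1})-P_hf(Y_k)$. By BDG and \eqref{eq:dual}, its $L^p$ norm is at
most $C_p\sqrt\Lambda$.

Any integral $\int_0^t\varphi(X_s)ds$ is the average over $s\in[0,h]$ of the sums
$h\sum_{k<n}\varphi(X_{kh+s})$, which all have the same law. Its norm is therefore at
most that of the sum with $s=0$. This gives
$\|\Sigma_n(f-P_hf)\|_p^2\le C_ph^2\Lambda$. For $P_hf$ we use the reverse Poincar\'e
inequality $2h|\nabla P_hf|^2\le P_h|f|^2$, which holds for concave $U$
\cite[Theorem 4.7.2]{BGL}. Together with (i), the same averaging and \eqref{eq:dual},
it gives $\|\Sigma_n(P_hf)\|_p^2\le C_ph^2\Lambda$.

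(iii) The Stratonovich integral $\int_0^tF(X)\circ dX$ changes sign under time
reversal. Adding its It\^o forms for $X$ and for $\hat X$, we find
\[
\int_0^t\big(\dv F+\la F,\nabla U\ra\big)(X_s)\,ds
=-\frac1{\sqrt2}\Big(\int_0^t\la F(X),dW\ra+\int_0^t\la F(\hat X),d\hat W\ra\Big).
\]
The first bound follows from BDG, H\"older's inequality and \eqref{eq:grad}. The
second follows from the first, stationarity, and (ii) applied to $\varphi$.

(iv) The conditional expectation is the function
$\int_0^tP_sf\,ds-h\sum_{k<n}P_{kh}f$ evaluated at $X_0$. Replacing the left endpoint
rule by the trapezoidal rule changes it by at most $h\|f\|_p$. The trapezoidal error
on $[0,h]$ is at most $2h\|f\|_p$. By Stein's theorem \cite[Chapter III]{Stein}, a
symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ on a
sector whose angle depends only on $p$. Cauchy's estimate then gives
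$\|\partial_s^2P_sf\|_p\le C_ps^{-2}\|f\|_p$. For vector-valued $f$ the same bound
follows by applying it to $\la f,Z\ra$ and averaging the $p$th power over a standard
Gaussian vector $Z$. The trapezoidal error on $[kh,(k+1)h]$ is thus at most
$C_phk^{-2}\|f\|_p$ for $k\ge1$, and these bounds are summable.
\end{proof}

\subsection{Stability}

Start the scheme at $x_0=X_0$. The sequence $Y_k$ satisfies \eqref{eq:scheme} with a
defect $\delta_k$, namely
\[
Y_{k+1}=Y_k+hb(Y_k,\tau_k)+h\nabla U_1(Y_{k+1})+\sqrt{2h}\,\xi_k+\delta_k,
\]
where
\begin{equation}\label{eq:defect}
\sum_{j<k}\delta_j=\Sigma_k(\nabla U)-h\big(\nabla U_1(Y_k)-\nabla U_1(Y_0)\big)
+h\sum_{j<k}\big(\nabla U_0(Y_j)-b(Y_j,\tau_j)\big).
\end{equation}
We split this sum into a martingale and a small remainder, as Pedrotti and Whalley
\cite{PW} do for the Euler scheme in $L^2$. The effect of the remainder on the
implicit step is measured by the Bregman divergence
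\[
\cB(x,v)=U_1(x)+\la\nabla U_1(x),v\ra-U_1(x+v)\ \ge0 .
\]

\begin{lemma}\label{lem:stab}
Suppose that $\sum_{j<k}\delta_j=\cM_k+v_k$ for $k\le n$, where $\cM$ is an
$L^p$ martingale for $(\cF_{kh})$ with $\cM_0=0$. Then
\begin{equation}\label{eq:energy}
\|Y_n-x_n\|_p^2\le C_p\Big(\|\cM_n\|_p^2+(1+Lt)\max_{k\le n}\|v_k\|_p^2
+\Big\|h\sum_{k=1}^n\cB(Y_k,-v_k)\Big\|_{p/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $u_k=Y_k-x_k-v_k$ and $\Delta\cM_k=\cM_{k+1}-\cM_k$. With
$a_k=b(x_k,\tau_k)-b(Y_k,\tau_k)$ and $a'_k=\nabla U_1(x_k)-\nabla U_1(Y_k)$, we have
$u_0=0$ and
\begin{equation}\label{eq:u}
u_{k+1}+ha'_{k+1}=u_k-ha_k+\Delta\cM_k .
\end{equation}
Using the concavity of $U_1$ once at $x_k$ and once at $Y_k$, we get
\begin{align*}
\la a'_k,u_k\ra&=\la\nabla U_1(x_k),Y_k-v_k-x_k\ra+\la\nabla U_1(Y_k),x_k-Y_k\ra
+\la\nabla U_1(Y_k),v_k\ra\\
&\ge U_1(Y_k-v_k)-U_1(Y_k)+\la\nabla U_1(Y_k),v_k\ra=-\cB(Y_k,-v_k).
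\end{align*}
Note that $x_k$ has dropped out. Co-coercivity gives
$L\la a_k,Y_k-x_k\ra\ge|a_k|^2$. As $hL\le1/2$, it follows that
$-2h\la a_k,u_k\ra+2h^2|a_k|^2\le hL|v_k|^2$. Squaring \eqref{eq:u} now yields
\[
|u_{k+1}|^2\le|u_k|^2+2\la u_k,\Delta\cM_k\ra+2|\Delta\cM_k|^2+hL|v_k|^2
+2h\cB(Y_{k+1},-v_{k+1}).
\]
Let $u^*=\max_{k\le n}|u_k|\in L^p$. Sum the last inequality, take the maximum, and
take the $L^{p/2}$ norm. By BDG, $\|\sum_k|\Delta\cM_k|^2\|_{p/2}\le C_p\|\cM_n\|_p^2$,
and the martingale term is at most $C_p\|u^*\|_p\|\cM_n\|_p$. Young's inequality
absorbs the factor $\|u^*\|_p$ into the left side. Finally
$|Y_n-x_n|\le u^*+|v_n|$.
\end{proof}

Let $\chi_j(x)=\E[\Sigma_j(\nabla U)|X_0=x]$. By the Markov property,
$\E[\Sigma_n(\nabla U)|\cF_{kh}]=\Sigma_k(\nabla U)+\chi_{n-k}(Y_k)$. The last sum in
\eqref{eq:defect} is a martingale. We can therefore apply Lemma \ref{lem:stab} with
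\[
v_k=\chi_n(Y_0)-\chi_{n-k}(Y_k)-h\big(\nabla U_1(Y_k)-\nabla U_1(Y_0)\big).
\]
For this choice, Lemma \ref{lem:quad}(iv), \eqref{eq:grad} and BDG give
\begin{equation}\label{eq:vM}
\|v_k\|_r\le C_rh\Gamma\quad(2\le r<\infty),\qquad
\|\cM_n\|_p\le2\|\Sigma_n(\nabla U)\|_p+C_p\sigma_p\sqrt{ht}.
\end{equation}

\subsection{Lipschitz and locally Lipschitz gradients}

\begin{proof}[Proof of Proposition \ref{prop:finite} in cases (a) and (d)]
In case (a) we have $\cB=0$, and Lemma \ref{lem:quad}(i) gives
$\|\Sigma_k(\nabla U)\|_p^2\le C_pL^2dh^2t$ for $k\le n$. If $Lt\ge1$, the claim
follows from \eqref{eq:energy} and \eqref{eq:vM}, since $\Gamma^2=Ld$. If $Lt<1$, it
follows from \eqref{eq:energy} with the choice $v_k=\Sigma_k(\nabla U)$.

In case (d), Lemma \ref{lem:quad}(i) gives $\|\Sigma_k(\nabla U)\|_r\le C_rh\sqrt t$,
and $\cB(x,v)\le C(1+|x|+|v|)^K|v|^2$. For $t\ge1$ use \eqref{eq:energy} and
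\eqref{eq:vM}. For $t<1$ let $v_k$ consist of the first two terms on the right of
\eqref{eq:defect}. Since $\|Y_k-Y_0\|_r\le C_r\sqrt t$, we then have
$\|v_k\|_r\le C_rh\sqrt t$ for all $r\ge2$, and \eqref{eq:energy} gives the claim.
\end{proof}

\subsection{Nonsmooth setting}

Here no bound on $\nabla^2U$ is available. Concavity provides a substitute: each
quantity to be integrated along the path is dominated by the divergence of a vector
field that we can control, so Lemma \ref{lem:quad}(iii) applies.

\begin{proof}[Proof of Proposition \ref{prop:finite} in cases (b) and (c)]
Put $\gamma=h\Gamma^2\le1$, so that $\theta(h)=\gamma^{3/2}$. We use
\eqref{eq:energy} and \eqref{eq:vM}, and note that
\begin{equation}\label{eq:ht}
h\le\sqrt{ht}\le\bar t\,\gamma^{1/2}.
\end{equation}
Since $L\le C\Gamma^2$, the middle term of \eqref{eq:energy} is at most
$C_p(h\gamma+t\gamma^2)\le C_p\bar t\gamma^{3/2}$. It remains to bound
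$\|\Sigma_n(\nabla U)\|_p^2$ and the Bregman term by $C_p\bar t\gamma^{3/2}$.

\emph{Step 1: the quadrature error.} Let $f=\nabla U$. For $\mu>0$ consider the Moreau
envelope $U^\mu(x)=\max_y\{U(y)-|x-y|^2/(2\mu)\}$, which is smooth and concave. Put
$f_\mu=\nabla U^\mu$ and $w=U^\mu-U$. Then
\[
0\le w\le\tfrac\mu2|f|^2,\qquad 0\preceq-\nabla f_\mu\preceq\mu^{-1}I,\qquad
f_\mu(x)=f(x+\mu f_\mu(x)).
\]
The last identity and the monotonicity of $f$ give $\la f-f_\mu,f_\mu\ra\ge0$. In
particular $|f_\mu|\le|f|$ and $|f-f_\mu|\le|f|$. Since $\nabla w=f_\mu-f$ and
$w\dv f\le0$, we obtain
\[
|\nabla f_\mu|^2\le\dv(-f_\mu/\mu),\qquad
|f-f_\mu|^2\le\la f-f_\mu,f\ra\le\dv(-wf).
\]
By \eqref{eq:grad}, the two vector fields have $L^p(\pi)$ norms at most
$C_p\Gamma/\mu$ and $C_p\mu\Gamma^3$. Apply Lemma \ref{lem:quad}(i) to $f_\mu$ and
Lemma \ref{lem:quad}(ii) to $f-f_\mu$, and then part (iii) with exponent $p/2$. This
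gives
\[
\|\Sigma_n(f_\mu)\|_p^2\le C_p\frac{h^2\bar t\,\Gamma^2}{\mu},\qquad
\|\Sigma_n(f-f_\mu)\|_p^2\le C_ph\big(\mu\bar t\,\Gamma^4+\sqrt{ht}\,\Gamma^2\big).
\]
For $\mu=\sqrt h/\Gamma$, both bounds are at most $C_p\bar t\gamma^{3/2}$ by
\eqref{eq:ht}.

\emph{Step 2: the Bregman term.} Define $s>0$ by $s\Gamma=\gamma^{p/(p+1)}$, and put
$\Omega(x)=\sup_{|v|\le s}\cB(x,v)$. The function $\cB(x,\cdot)$ is convex,
nonnegative and zero at the origin, so it is nondecreasing along rays. Let
$Z\sim\mathcal N(0,I)$ and let $\nu$ be a unit vector. The event $\{\la Z,\nu\ra>1\}$
has probability greater than $1/7$, and the conditional mean of $Z$ on it is
$\kappa\nu$ with $\kappa>1$. Jensen's inequality on this event gives
$\E\cB(x,sZ)\ge\frac17\cB(x,s\nu)$. Therefore, by the heat equation,
\[
\Omega(x)\le7\big(U_1(x)-\E U_1(x+sZ)\big)=\dv F(x),\qquad
F(x)=-7\int_0^su\,\E\nabla U_1(x+uZ)\,du .
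\]
For every finite $r\ge1$ we have
\begin{equation}\label{eq:three}
\|F\|_r\le C_rs^2\Gamma,\qquad\|\Omega\|_r\le C_rs\Gamma,\qquad
\|\cB(Y_k,-v_k)\|_r\le C_r\gamma .
\end{equation}
In case (b) this follows from $|\nabla U_1|\le G$, $\cB(x,v)\le2G|v|$ and
\eqref{eq:vM}. In case (c) it follows in the same way from the polynomial growth of
$\nabla U_1$ and H\"older's inequality, since $s,h\le1$.

Integration by parts gives $\pi(\Omega)\le-\pi(\la F,\nabla U\ra)\le C(s\Gamma)^2$.
Hence
\[
\|\Omega\|_{p/2}^{p}\le\pi(\Omega)\,\pi(\Omega^{p-1})\le C_p(s\Gamma)^{p+1}=C_p\gamma^p .
\]
By Lemma \ref{lem:quad}(iii), \eqref{eq:ht} and $2p/(p+1)\ge3/2$,
\[
\Big\|h\sum_{k=1}^n\Omega(Y_k)\Big\|_{p/2}
\le C_p\big(\bar t\,(s\Gamma)^2+\sqrt{ht}\,\gamma\big)\le C_p\bar t\gamma^{3/2}.
\]
This covers the indices with $|v_k|\le s$. For the others, observe that
$(h\Gamma/s)^{p+1}=\gamma$. By \eqref{eq:vM} and \eqref{eq:three},
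\[
\big\|\cB(Y_k,-v_k)\mathbf 1_{\{|v_k|>s\}}\big\|_{p/2}
\le\|\cB(Y_k,-v_k)\|_p\,\big\|(|v_k|/s)^{p+1}\big\|_p\le C_p\gamma^2 .
\]
These indices contribute at most $C_pt\gamma^2\le C_p\bar t\gamma^{3/2}$, which
completes the proof.
\end{proof}

\begin{remark}[Optimality]
For $U=-L|x|^2/2$ we have $t_*=1/L$, and the Euler scheme has invariant law
$\mathcal N(0,(L-L^2h/2)^{-1}I)$. Its squared $2$-Wasserstein distance from $\pi$ is
at least $Ldh^2/16$. So the bound in case (a) is attained up to a universal factor.

The exponent $3/2$ cannot be improved either. Consider a scalar equation with additive
noise and a deterministic initial value, whose drift has a jump and is piecewise
Lipschitz with piecewise Lipschitz derivative. Ellinger \cite{Ell}, extending
\cite{MGY}, proved that every approximation of the solution at time $1$ from the
values of $W$ at $n$ fixed times has root mean square error at least $cn^{-3/4}$, with
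$c>0$ depending on the equation and the initial value. This applies to $U(x)=-|x|$ for
every initial value.
\end{remark}

\section{MLMC variance and complexity}\label{sec:cost}

\subsection{Paths with a common starting point}

The order of the MLMC variance is defined in \cite{GMSVZ} through a supremum over all
times. For a common deterministic start this is also the $L^2$-confluence hypothesis
of \cite{EP} discussed in \cite{Egea}. It follows from the next result by the triangle
inequality.

\begin{corollary}\label{cor:point}
Assume \textbf{HU}, one of (a)--(d), and $b=\nabla U_0$. For each $x_0\in\R^d$ there
is a constant $C'$, depending on $x_0,U_0,U_1,L$, such that for all sufficiently small
$h$,
\[
\sup_{t\in h\N}\E|\Phi_{0,t}(x_0)-\psi_{0,t}(x_0)|^2\le C'h^\beta .
\]
\end{corollary}

\begin{proof}
Let $E_t(z)=\|\Phi_{0,t}(z)-\psi_{0,t}(z)\|_2$. Square \eqref{eq:harnack} with
$y=x_0$ and time $s$, and integrate with respect to $\pi(dx)$ over
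$|x-x_0|\le\sqrt s$. For $s\le1$ this gives $P_sf(x_0)\le C's^{-d/4}\|f\|_2$. Take
$f=E_t^{4d}$. By non-expansiveness and Jensen's inequality,
\begin{equation}\label{eq:dyadic}
E_{s+t}(x_0)\le E_s(x_0)+\big(P_sE_t^2(x_0)\big)^{1/2}
\le E_s(x_0)+C's^{-1/16}\|\Phi_{0,t}(X_0)-X_t\|_{8d}.
\end{equation}
For $t\le s\le1$, Proposition \ref{prop:finite} bounds the last term by
$C's^{3/16}h^{\beta/2}$. Also $E_h(x_0)\le C'h\le C'h^{\beta/2}$, since both drift
increments are of order $h$. Summing over $s=h,2h,4h,\dots$ shows that
$E_t(x_0)\le C'h^{\beta/2}$ for $t\le1$. For later times use \eqref{eq:dyadic} with a
grid time $s\in(1/2,1]$. For small $h$, Proposition \ref{prop:finite} and
\eqref{eq:main1} with $p=8d$ bound its last term by $C'h^{\beta/2}$, uniformly in $t$.
\end{proof}

\subsection{Choice of parameters}

\begin{corollary}\label{cor:cost}
Assume \textbf{HU}, one of (a)--(d), and $\sigma<\infty$. Let $g$ be $1$-Lipschitz,
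$0<\varepsilon\le\sqrt{t_*}/2$ and $D=\|x_0-X_0\|_2$. Define $h_0$ by
$\theta(h_0)+\sigma^2h_0=c_0$. With suitable parameters, the estimator of Section
\ref{sec:alg} based on \eqref{eq:scheme} approximates $\pi(g)$ with root mean square
error at most $\varepsilon$, at cost at most
\[
\frac{C\,t_*(t_*+D\sqrt{t_*})}{h_0\,\varepsilon^2}\cdot
\begin{cases}1&\text{if }\sigma=0,\\
\log^3(t_*/\varepsilon^2)&\text{if }\sigma>0.\end{cases}
\]
Here $h_0^{-1}\le C(L\sqrt d+\sigma^2)$ in case (a), and
$h_0^{-1}\le C(Ld+G^2+\sigma^2)$ in case (b).
\end{corollary}

\begin{proof}
If $\sigma>0$, replace $\beta$ by $1$. Then
$\theta(h_\ell)+\sigma^2h_\ell\le c_02^{-\beta\ell}$. Let $T_\ell$ be
$C_1(D\sqrt{t_*}+(\ell+1)t_*)$ rounded up to a multiple of $h_0\le t_*$, with $C_1$ a
large constant. By Theorem \ref{thm:ex} and stationarity, both $x^{f,\ell}$ and
$x^{c,\ell}$ have mean square distance at most $Ct_*2^{-\beta\ell}$ from the same
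random variable $X_{T_\ell}$. This holds for any coupling of the fine and coarse
mini-batches. As $\Var_\pi g\le1/\lambda\le t_*$, we get
\[
\Var\Delta_\ell\le Ct_*2^{-\beta\ell},\qquad
|\E g(x^{f,\ell})-\pi(g)|^2\le Ct_*2^{-\beta\ell}\qquad(\ell\ge0).
\]
One sample of $\Delta_\ell$ costs at most
$C(\ell+1)2^\ell(t_*+D\sqrt{t_*})/h_0$. Let $M=C_2t_*/\varepsilon^2$ with $C_2$ large,
and let $\ell_*$ be the least integer with $2^{\beta\ell_*}\ge M$. Take
\[
N_\ell=\lceil M2^{-(\beta+1)\ell/2}\rceil\ \text{ if }\beta\in\{3/2,2\},\qquad
N_\ell=\lceil M(\ell_*+1)2^{-\ell}\rceil\ \text{ if }\beta=1 .
\]
The squared bias and the variance are then each at most $\varepsilon^2/2$. Finally,
$\sum_{\ell\le\ell_*}N_\ell(\ell+1)2^\ell$ is at most $CM$ for the first choice and at
most $CM(\ell_*+1)^3$ for the second.
\end{proof}

\begin{remark}
Suppose that $\pi$ is isotropic and $|x_0|\le\sqrt d$. Then $D^2\le2d$, and Klartag's
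bound $1/\lambda\le C\log(ed)$ \cite{Klartag} gives $t_*\le C\log^2(ed)$. In case (a)
with exact gradients, the cost is at most $CLd\log^4(ed)\,\varepsilon^{-2}$.
\end{remark}

\begin{remark}
When $\sigma=0$, the randomisation of Rhee and Glynn \cite{RG} removes the bias. Draw
a level $\ell$ with probability $p_\ell\propto2^{-(\beta+1)\ell/2}$ and return
$\Delta_\ell/p_\ell$. The proof above shows that
$\E\Delta_\ell^2\le Ct_*2^{-\beta\ell}$ for $\ell\ge1$. This estimator therefore has
mean $\pi(g)$, finite variance and a finite expected number of steps, for every
potential of polynomial growth that satisfies \textbf{HU}.
\end{remark}

\end{document}
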